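\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Power Blow-Up and the Critical Offset for BESSs with a Unified SoC Relative Variation Rate under a Linear Consensus Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Battery energy storage systems (BESSs) that share a load in proportion to their State of Charge (SoC) are meant to run empty together. In a distributed implementation, each unit divides by an estimate of the average SoC, and this average tends to zero. We analyze the closed loop up to the end of discharge, for the linear consensus estimator on a connected undirected graph and without power limits. For any gain and any given power estimates bounded between positive constants, simultaneous depletion occurs only on a null set of initial SoCs. For unequal SoCs, a constant load and a sufficiently slow discharge, some power command becomes infinite in finite time while every battery still holds charge. In that regime an offset in the denominator prevents the blow-up above a sharp threshold, given by a quadratic form of the Laplacian pseudoinverse. We also give an offset, proportional to the largest power estimate divided by the gain, that prevents breakdown for all initial SoCs, all gains and all bounded nonnegative power estimates. Its constant is optimal on vertex-transitive graphs, paths, stars and their Cartesian products, where it equals a random walk hitting time. On other graphs it is optimal within a logarithmic factor.
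\end{abstract}

\begin{center}\textsc{Nomenclature}\end{center}
\begin{tabbing}
\hspace{3cm}\=\kill
$E_i$, $P_i$\> the SoC and proportional output power of BESS $i$\\
$E_a$, $P_a$\> the average SoC and average load power\\
$\hat E_{a,i}$, $\hat P_{a,i}$\> their estimates at BESS $i$\\
$\alpha$, $\beta$, $\kappa$\> the estimator gains\\
$\eps$, $p_i$\> the time-scale factor and the rate $\eps\hat P_{a,i}$\\
$c$, $x_i$\> the offset and the denominator $\hat E_{a,i}+c$\\
$T$\> the terminal time of the closed loop\\
$\Lap$, $\Lap^+$\> the Laplacian matrix and its pseudoinverse\\
$D$, $H$, $H^*$\> the graph quantities defined in \eqref{DH}
\end{tabbing}

\section{Introduction}

A network of battery energy storage systems (BESSs) wastes capacity if some units run empty before the others. Forcing their State of Charge (SoC) values to agree avoids this, but may require some batteries to charge others. An alternative is to give all units the same relative SoC variation rate, that is, to set $P_i=E_iP_a/E_a$. Then every unit keeps discharging and all SoCs reach zero at the same instant.

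Distributed versions of this idea are developed in \cite{Xing,Meng}. The averages $E_a$ and $P_a$ are global quantities, so they are commonly replaced by outputs of dynamic average consensus estimators \cite{Spanos,Kia15,Kia19}. Zhang, Liu, Wang and Chen \cite{Zhang} combine this allocation with droop control, give an asymptotic and a finite time scheme, and take simultaneous depletion as the design goal. Estimators whose errors stay in a prescribed band are given in \cite{ZhangPPC}, and privacy-preserving estimators in \cite{ML,MQL}.

However, the guarantees for linear estimators do not reach the end of discharge. They bound the estimation error by $\sup\|\Pi\dot E\|/(\beta\lambda_2)$, where $\Pi$ removes the mean \cite{Kia19}. This treats the powers as bounded inputs, although the powers are obtained by dividing by the estimates. In \cite{ML,MQL} the stored energies are assumed to stay above a positive constant, and the denominator is clamped. In \cite{Zhang} the SoCs are meant to reach zero and there is no clamp. To our knowledge, it has not been asked how this closed loop ends, or how much the denominator must be changed to keep it well defined.

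We study these questions for the asymptotic scheme of \cite{Zhang}, with a constant offset $c\ge0$ added to the denominator. The graph is connected and undirected, and power limits are not modeled. The contributions are as follows.
\begin{enumerate}
\item[(i)] Let $c=0$, and let the power estimates be given signals bounded between positive constants. For every gain, simultaneous depletion occurs only on a null set of initial SoCs. If the power estimates agree, it occurs exactly when the initial SoCs are equal (Theorem \ref{T1}).
\item[(ii)] For a constant load and a sufficiently slow discharge, there is a sharp threshold at $c=(\eps P_a/\beta)\,w^\top\Lap^+w/n$, where $w=E(0)/E_a(0)$. Below it, a power command blows up while all batteries are still charged. Above it, the solution is global and all SoCs tend to zero (Theorem \ref{T2}).
\item[(iii)] An explicit offset gives a global solution for every initial SoC, every gain and all bounded nonnegative power estimates. The total power then never exceeds $n$ times the largest estimate. The constant in this offset is optimal on vertex-transitive graphs, paths, stars and their Cartesian products, and optimal within the factor $1+e^{-1}\ln(\lambda_n/\lambda_2)$ in general (Theorem \ref{T3}). On rings and paths it has order $n^2$, whereas the error bound above leads to order $n^3$.
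\end{enumerate}

Section 2 describes the model and states the problem. Section 3 proves the three theorems. Section 4 works out some cases, and Section 5 concludes.

\section{The Description of the BESS Network and Problem Statement}

\subsection{The power allocation scheme and its estimators}

Consider $n\ge2$ BESSs that communicate over a graph $\mathcal G$ with adjacency entries $a_{ij}\in\{0,1\}$, degrees $d_i$ and Laplacian matrix $\Lap$.

\begin{assumption}\label{A1}
The graph $\mathcal G$ is undirected and connected, and $E_i(0)>0$ for all $i$.
\end{assumption}

This assumption is in force throughout. Each BESS obeys
\begin{equation}\label{alloc}
\dot E_i=-\eps P_i,\qquad P_i=\frac{E_i}{\hat E_{a,i}+c}\,\hat P_{a,i}.
\end{equation}
With gains $\alpha,\beta,\kappa>0$, the stacked estimates are generated by
\begin{subequations}
\begin{gather}
\hat E_a=E+q,\quad \dot q=-\alpha q-\beta\Lap\hat E_a-v,\quad \dot v=\alpha\beta\Lap\hat E_a,\quad q(0)=v(0)=0,\label{estE}\\
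\dot{\hat P}_a=-\kappa\Lap\hat P_a.\label{estP}
\end{gather}
\end{subequations}
For $c=0$ and $\eps=1/3600$ this is the asymptotic scheme of \cite{Zhang}. Its frequency loop does not feed back into these equations and is omitted. Only Theorem \ref{T2} assumes \eqref{estP}. Elsewhere the rates $p_i=\eps\hat P_{a,i}$ may be any bounded, nonnegative, measurable signals, which allows time-varying loads and other power estimators.

\subsection{The closed loop and its terminal time}

By \eqref{estE}, the vector $z=\alpha q+v$ satisfies $\dot z=-\alpha z$ and $z(0)=0$. Hence $z\equiv0$ and $\dot q=-\beta\Lap\hat E_a$. In terms of $x=\hat E_a+c\one$, the closed loop is
\begin{equation}\label{loop}
\dot E_i=-p_i\frac{E_i}{x_i},\qquad \dot x=\dot E-\beta\Lap x,\qquad x(0)=E(0)+c\one .
\end{equation}

\begin{remark}
The gain $\alpha$ has dropped out, which explains why it has no visible effect in Case 3 of \cite{Zhang}. What remains is the standard estimator of \cite{Spanos}, which is also the baseline estimator in \cite{ML,MQL}.
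\end{remark}

Let $[0,T)$ be the maximal interval on which \eqref{loop} has a solution with $x>0$. Inequalities between vectors are entrywise, and $x_a$ denotes the mean of $x$.

\begin{lemma}\label{basic}
On $[0,T)$ each $E_i$ is positive and nonincreasing, and $x_a=E_a+c$. Moreover:
\begin{enumerate}
\item[(1)] If $T<\infty$, then the limits $E(T)$ and $x(T)$ exist and $\min_ix_i(T)=0$. If $x_j(T)>0$, then $E_j(T)>0$.
\item[(2)] If $c=0$ and all $p_i\ge p_{\min}>0$, then $T<\infty$.
\item[(3)] If $T<\infty$, $x_i(T)=0<E_i(T)$, and $p_i$ is continuous and positive at $T$, then
\begin{equation}\label{rate}
\eps P_i(t)\sim\sqrt{\frac{p_i(T)E_i(T)}{2(T-t)}}\qquad\text{as }t\uparrow T.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $E_i(t)=E_i(0)\exp(-\int_0^tp_i/x_i)$, and $\one^\top\Lap=0$ gives $x_a=E_a+c$. Thus $x$ is bounded and $x-E$ is Lipschitz, so the limits exist when $T<\infty$. Maximality gives $\min_ix_i(T)=0$, and the formula for $E_j$ completes (1). If $c=0$, then at each time some $i$ has $E_i\ge x_i$. Hence $n\dot E_a\le-p_{\min}$, which proves (2). Under the hypotheses of (3),
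\[
\frac{d}{dt}x_i^2=-2p_iE_i-2\beta x_i(\Lap x)_i\to-2p_i(T)E_i(T).
\]
So $x_i^2\sim2p_i(T)E_i(T)(T-t)$, and \eqref{rate} follows.
\end{proof}

\subsection{Problem statement}

If $T<\infty$, we speak of \emph{simultaneous depletion} when $E(T)=0$, and of \emph{blow-up} when $x_i(T)=0<E_i(T)$ for some $i$. By Lemma \ref{basic}, the only other possibility is an \emph{early exit}, in which one battery is empty and another is not.

We call a constant $\gamma\ge0$ \emph{safe} for $\mathcal G$ if the rule $c=\gamma p_{\max}/\beta$ gives $T=\infty$ for all $\beta,p_{\max}>0$, all $E(0)\in(0,1]^n$ and all measurable rates $p_i(t)\in[0,p_{\max}]$.

\begin{problem}
For the closed loop \eqref{loop}, determine

(1) which initial SoCs lead to simultaneous depletion when $c=0$;

(2) which offsets prevent blow-up for given initial SoCs;

(3) the smallest safe constant of the graph.
\end{problem}

\section{Terminal analysis of the distributed scheme}

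\subsection{Graph theory}

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\Lap$, with orthonormal eigenvectors $\phi_k$. Put $J=\one\one^\top/n$, $\Pi=I-J$ and $W_t=e^{-\beta t\Lap}$. The matrix $W_t$ is symmetric and stochastic, its entries are positive for $t>0$, and $W_t\succeq J$ in the semidefinite order. Variation of constants in \eqref{loop} gives
\begin{equation}\label{duh}
x(t)=W_{t-t_0}x(t_0)+\int_{t_0}^tW_{t-s}\dot E(s)\,ds .
\end{equation}
Let $f_j(\tau)=n(e^{-\tau\Lap})_{jj}-1=n\sum_{k\ge2}\phi_k(j)^2e^{-\lambda_k\tau}>0$, and let $f=\max_jf_j$. Define
\begin{equation}\label{DH}
D(w)=\frac1nw^\top\Lap^+w,\qquad H=n\max_j\Lap^+_{jj}=\max_j\int_0^\infty f_j,\qquad H^*=\int_0^\infty f .
\end{equation}
The number $n\Lap^+_{jj}$ is the mean time that the random walk with generator $-\Lap$ needs to hit $j$ from a uniformly chosen vertex \cite[Chapter 2]{AF}.

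\begin{lemma}\label{graph}
We have $H\le H^*\le\bigl(1+e^{-1}\ln(\lambda_n/\lambda_2)\bigr)H$. Moreover, $H^*=H$ for vertex-transitive graphs, paths, stars and Cartesian products of such graphs.
\end{lemma}

\begin{proof}
The first inequality is clear. Since $\Lap^+_{jj}=\sum_{k\ge2}\phi_k(j)^2/\lambda_k$, we have
\[
f(\tau)\le H\max_{\lambda_2\le\lambda\le\lambda_n}\lambda e^{-\lambda\tau}.
\]
The maximum is $\lambda_ne^{-\lambda_n\tau}$ for $\tau\le1/\lambda_n$, is $\lambda_2e^{-\lambda_2\tau}$ for $\tau\ge1/\lambda_2$, and is $1/(e\tau)$ in between. Its integral is $1+e^{-1}\ln(\lambda_n/\lambda_2)$.

Equality $H^*=H$ holds if a single vertex maximizes $f_j(\tau)$ for all $\tau$. This is clear for vertex-transitive graphs. It passes to Cartesian products, whose heat kernels are tensor products. In a star, $f_j(\tau)/(n-1)$ is a convex combination of the numbers $e^{-\lambda_k\tau}$, $k\ge2$, and at the center it equals the smallest one, $e^{-n\tau}$. So any leaf is a maximizer.

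For a path, reflection gives $(e^{-\tau\Lap})_{jj}=h_\tau(0)+h_\tau(2j-1)$, where $h_\tau$ is the heat kernel of the ring $\mathbb Z_{2n}$. The differences $\delta_k=h_\tau(k)-h_\tau(k+1)$, $0\le k<n$, start nonnegative. They satisfy $\dot\delta_k=\delta_{k-1}-2\delta_k+\delta_{k+1}$ with $\delta_{-1}=-\delta_0$ and $\delta_n=-\delta_{n-1}$. This system has nonnegative off-diagonal coefficients, so $\delta_k\ge0$ for all $\tau$. Thus $h_\tau$ is nonincreasing in the distance from $0$, and $j=1$ is a maximizer.
\end{proof}

\subsection{Simultaneous depletion}

We first treat the scheme without an offset.

\begin{theorem}\label{T1}
Let $c=0$ and $\beta>0$, and fix measurable rates with $0<p_{\min}\le p_i(t)\le p_{\max}$. For each $T>0$, at most one vector $E(0)$ leads to simultaneous depletion at time $T$. The set of all such vectors, over all $T$, has Lebesgue measure zero. If $p_1=\dots=p_n$, simultaneous depletion occurs if and only if $E_1(0)=\dots=E_n(0)$.
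\end{theorem}

\begin{proof}
Suppose that simultaneous depletion occurs at $T$. We regard all quantities as functions of $s=T-t$ and write a prime for $d/ds$. With $q=x-E$,
\[
E_i'=p_i\frac{E_i}{x_i}=p_i\Bigl(1-\frac{q_i}{x_i}\Bigr),\qquad q'=\beta\Lap x .
\]
Since $x_a=E_a$ and $x>0$, the vectors $E$, $x$ and $q$ all vanish at $s=0$. Put $a=\beta\max_id_i$ and $s_0=p_{\min}/(16ap_{\max})$, and let $0<s\le\min\{s_0,T\}$.

Firstly, we bound the solution. Positivity of $x$ gives $q_i'\le ax_i$ and $|q_i'|\le a\max_jx_j$. Hence $x_i(s)\le E_i(s)+a\int_0^sx_i$. Since $E_i$ is nondecreasing in $s$, Gronwall's inequality gives $x_i\le e^{as}E_i\le2E_i$. Therefore $E_i\ge p_{\min}s/2$.

Let $M=\max_iE_i$. Then $|q_i|\le2asM\le M/2$. At an index with $E_i=M$ this gives $x_i\ge M/2$, so $M'\le2p_{\max}$ almost everywhere. Consequently
\begin{equation}\label{apriori}
E_i\le2p_{\max}s,\qquad |q_i|\le4ap_{\max}s^2,\qquad x_i\ge p_{\min}s/4 .
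\end{equation}

Next, let a second solution, marked by a tilde, be depleted simultaneously at $T+\delta$, where $0\le\delta\le s_0/2$. For $0<s\le\min\{s_0/2,T\}$, it satisfies \eqref{apriori} at time $T-s$ with $s+\delta$ in place of $s$. Let $\Delta$ denote the first solution minus the second, and let $N(s)=\max_{[0,s]}\|\Delta x\|_\infty$. Below, $C$ depends only on $a$, $p_{\min}$ and $p_{\max}$. We have
\[
\|\Delta q(s)\|_\infty\le C\delta^2+C\int_0^sN\le C\delta^2+CsN(s).
\]
By \eqref{apriori},
\[
|\Delta E_i'|=p_i\left|\frac{\Delta q_i}{\tilde x_i}-\frac{q_i\,\Delta x_i}{x_i\tilde x_i}\right|
\le C\,\frac{\delta^2+sN}{s+\delta}+CN\le C(\delta+N).
\]
At $s=0$ we have $\|\Delta E\|_\infty\le C\delta$. Adding the bounds for $\Delta E$ and $\Delta q$ gives $N(s)\le C\delta+C\int_0^sN$. By Gronwall's inequality,
\begin{equation}\label{lip}
\|\Delta E\|_\infty+\|\Delta x\|_\infty\le C\delta .
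\end{equation}

If $\delta=0$, the two solutions agree just before $T$. The vector field is locally Lipschitz where $x>0$, so they agree on $[0,T)$. This is the first claim.

Now put $\tau_k=ks_0/2$, and consider the solutions that are depleted simultaneously at some $T\in(\tau_k,\tau_{k+1}]$. By \eqref{lip}, their state at $\tau_k$ is a Lipschitz function of $T$. The flow from $\tau_k$ back to $0$ is locally Lipschitz. So the initial vectors lie in countably many Lipschitz images of subsets of $\mathbb R$, and these are null sets because $n\ge2$.

Lastly, let $p_1=\dots=p_n$. Equal initial SoCs give $x=E$ and $\dot E_i=-p_1$, hence simultaneous depletion. In particular, $(\int_0^Tp_1)\one$ is depleted at time $T$. By the first claim, no other vector is.
\end{proof}

\begin{remark}
By Lemma \ref{basic}(2), every other initial vector leads to blow-up or an early exit. The proof uses only conservation of the mean and a bound on the degrees. It therefore also applies to any given switching sequence of undirected graphs.
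\end{remark}

\subsection{Power blow-up and the critical offset}

To decide how the discharge ends, we introduce
\begin{equation}\label{bdef}
b_i=p_i(E_i-x_i)+\beta x_i(\Lap x)_i,\qquad\text{so that}\qquad \dot x_i=-p_i-\frac{b_i}{x_i}.
\end{equation}
When $x_i$ reaches zero, $b_i/p_i$ is the charge left in battery $i$. The next lemma shows that $b$ itself obeys a consensus equation. Applying a maximum principle to a quantity built from derivatives of the solution is a familiar device for parabolic equations, as in \cite{LY}.

\begin{lemma}\label{max}
Let $p=(p_1,\dots,p_n)^\top$ be continuously differentiable, and put $g_i=\dot p_i(E_i-x_i)-\beta x_i(\Lap p)_i$. Then on $[0,T)$,
\begin{equation}\label{beq}
\dot b_i=\beta\sum_ja_{ij}\left[\frac{x_i}{x_j}(b_j-b_i)+\frac{(x_i-x_j)^2}{x_ix_j}\,b_i\right]+g_i .
\end{equation}
Let $\sigma\in\{1,-1\}$ and $t_1<T$. If $\eta:=\min_i\sigma b_i(t_1)-\int_{t_1}^T\|g\|_\infty$ is positive, then $\sigma b_i\ge\eta$ on $[t_1,T)$ for all $i$.
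\end{lemma}

\begin{proof}
Put $u_i=b_i/x_i$, so that $\dot x=-p-u$. Using $\dot E-\dot x=\beta\Lap x$, we obtain
\begin{align*}
\dot b_i&=\dot p_i(E_i-x_i)+\beta(p_i+\dot x_i)(\Lap x)_i+\beta x_i(\Lap\dot x)_i\\
&=g_i-\beta u_i(\Lap x)_i-\beta x_i(\Lap u)_i
=g_i+\beta\sum_ja_{ij}\Bigl[\frac{x_i}{x_j}b_j+\frac{x_j}{x_i}b_i-2b_i\Bigr].
\end{align*}
This is \eqref{beq}. Let $m=\min_i\sigma b_i$. While $m>0$, at a minimizing index both bracketed terms in \eqref{beq} are nonnegative after multiplication by $\sigma$. Hence $\dot m\ge-\|g\|_\infty$ almost everywhere, and $m$ never falls below $\eta$.
\end{proof}

It thus suffices to find the common sign of the $b_i$ at one instant. We do this for small $\eps$. After rescaling time, decreasing $\eps$ is the same as multiplying $\beta$ and $\kappa$ by a common large factor.

\begin{theorem}\label{T2}
Fix $\mathcal G$, $\beta$, $\kappa$, $E(0)$ and $\gamma\ge0$. Let $\hat P_a$ obey \eqref{estP} from a fixed positive vector with mean $P_a$. Put
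\[
p_a=\eps P_a,\qquad c=\gamma p_a/\beta,\qquad w=E(0)/E_a(0),\qquad D=D(w),\qquad t_1=\eps^{-1/2}.
\]
The following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[(1)] If $\gamma<D$, then $t_1<T<\infty$ and $E_j(T)>0$ for all $j$, so blow-up occurs. Every $i$ with $x_i(T)=0$ satisfies \eqref{rate}. For these $i$, as $\eps\to0$,
\[
E_i(T)\ge\bigl(D-\gamma-o(1)\bigr)\frac{p_a}{\beta},\qquad\text{while}\qquad E_a(T)=O(\eps).
\]
Moreover, $\sum_jP_j>nP_a$ throughout $[t_1,T)$.
\item[(2)] If $\gamma>D$, then $T=\infty$, the powers are bounded, and all SoCs tend to zero exponentially. Moreover, $\sum_jP_j<nP_a$ throughout $[t_1,\infty)$.
\end{enumerate}
In particular, (1) applies to $c=0$ whenever the initial SoCs are not all equal.
\end{theorem}

\begin{proof}
All constants below are independent of $\eps$. Let $\mu=\lambda_2\min\{\beta,\kappa\}$. By \eqref{estP}, each $\hat P_{a,i}$ stays between the smallest and largest initial estimates, $\sum_ip_i=np_a$, and $|p_i-p_a|+|\dot p_i|\le C\eps e^{-\mu t}$. Since $E$ and $x$ are bounded, $\|g\|\le Ce^{-\mu t}$ on $[0,T)$.

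Firstly, we compute the mean $b_a$ of $b$ at $t_1$. Let $e_0=\min_iE_i(0)$. As long as $\min_ix_i\ge e_0/2$, we have $\|\dot E\|\le C\eps$, and \eqref{duh} gives $x_i\ge e_0-C\eps t$. Hence $T>t_1$, and on $[0,t_1]$,
\[
x_i\ge e_0/2,\qquad E=E(0)+O(\eps^{1/2}),\qquad \|\Pi x\|\le C(e^{-\mu t}+\eps).
\]
On $I_1=[t_1/2,t_1]$ the term $e^{-\mu t}$ is smaller than any power of $\eps$. So on $I_1$,
\[
\Pi x=O(\eps),\qquad x_i=E_a(0)+O(\eps^{1/2}),\qquad \dot E=-p_aw+O(\eps^{3/2}).
\]
We apply \eqref{duh} from $t_0=t_1/2$ and use $\int_0^\infty W_\tau\Pi\,d\tau=\Lap^+/\beta$. This gives
\begin{equation}\label{quasi}
\Pi x(t_1)=-\frac{p_a}{\beta}\Lap^+w+O(\eps^{3/2}).
\end{equation}
Summing \eqref{bdef} and using $x_a=E_a+c$, we find
\begin{equation}\label{bmean}
b_a=\frac{\beta}{n}x^\top\Lap x-p_ac+\frac1n\sum_i(p_i-p_a)(E_i-x_i).
\end{equation}
Thus $b_a=O(\eps^2)$ on $I_1$, and $b_a(t_1)=(D-\gamma)p_a^2/\beta+O(\eps^{5/2})$ by \eqref{quasi}.

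Next, we show that each $b_i(t_1)$ is close to this mean. On $I_1$ we have $x_i/x_j=1+O(\eps)$. So \eqref{beq} reads $\dot b=-\beta\Lap b+R(t)b+g$ with $\|R\|=O(\eps)$. Hence, almost everywhere on $I_1$,
\[
\frac{d}{dt}\|\Pi b\|\le-\beta\lambda_2\|\Pi b\|+C\eps\bigl(\|\Pi b\|+|b_a|\bigr)+\|g\|\le-\frac{\beta\lambda_2}{2}\|\Pi b\|+C\eps^3 .
\]
Since $b$ is bounded, $\Pi b(t_1)=O(\eps^3)$. Also $\int_{t_1}^T\|g\|_\infty\le Ce^{-\mu t_1}$. Let $\sigma$ be the sign of $D-\gamma$. Lemma \ref{max} now gives, for all $i$,
\begin{equation}\label{sign}
\sigma b_i\ge\eta=\bigl(|D-\gamma|+o(1)\bigr)\frac{p_a^2}{\beta}>0\qquad\text{on }[t_1,T).
\end{equation}
By \eqref{bdef}, $\eps\sum_jP_j=-\sum_j\dot x_j=np_a+\sum_jb_j/x_j$. This proves both statements about the total power.

Suppose that $\gamma<D$. Then $\dot x_i<-p_i$ after $t_1$, so $T<\infty$. If $x_i(T)=0$, then \eqref{bdef} and \eqref{sign} give $p_i(T)E_i(T)\ge\eta$. This is the lower bound, because $p_i(T)=(1+o(1))p_a$. Lemma \ref{basic} gives \eqref{rate} and the positivity of the remaining $E_j(T)$.

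For the upper bound, let $t_2$ be the first time after $t_1$ at which $\min_ix_i=x_a/2$. It exists because $\min_ix_i(t_1)>x_a(t_1)/2$ and $\min_ix_i(T)=0<x_a(T)$. On $[t_1,t_2]$ we have $E_i/x_i\le2n$, so $\dot E=O(\eps)$. Then \eqref{duh} gives $\Pi x(t_2)=O(\eps)$, and
\[
E_a(T)\le x_a(t_2)\le2\|\Pi x(t_2)\|=O(\eps).
\]

Lastly, suppose that $\gamma>D$, and let $p_{\max}=\max_ip_i(0)$. After $t_1$ we have $\dot x_i\ge-p_{\max}+\eta/x_i$, so $x_i\ge\min\{x_i(t_1),\eta/p_{\max}\}$. Hence $T=\infty$ and the powers are bounded. Since $x$ is bounded above and the $p_i$ are bounded away from zero, each $E_i$ decays exponentially.
\end{proof}

\begin{remark}
Raising the gains moves the blow-up closer to the end of discharge but does not remove it. It occurs when the average SoC is of order $\eps$, so the SoCs can appear to vanish together in a plot of the whole discharge.
\end{remark}

\begin{remark}
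By \eqref{quasi}, BESS $i$ underestimates the average SoC by about $(p_a/\beta)(\Lap^+w)_i$, which is linear in the imbalance $w-\one$. The offset need not cover the largest of these errors. The critical offset is their mean with weights $w_i/n$, and it is quadratic in the imbalance: $D(w)\le\|w-\one\|^2/(n\lambda_2)$.
\end{remark}

\subsection{An offset for all initial SoCs, gains and loads}

The threshold in Theorem \ref{T2} is asymptotic and depends on the initial SoCs. To remove both restrictions we need a bound on the total power that survives small denominators.

The next lemma is a special case of the maximum diversity theorem of Leinster and Meckes \cite{LM}. For a symmetric matrix $W$ with positive entries, that theorem implies that $\sum_iz_i/(Wz)_i$ and $1/(z^\top Wz)$ have the same maximum over probability vectors $z$. We include a direct proof of the case needed.

\begin{lemma}\label{div}
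For every $t\ge0$ and every vector $z>0$, we have $\sum_iz_i/(W_tz)_i\le n$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $W=W_t$ have positive entries. The function $F(z)=\sum_iz_i/(Wz)_i$ is homogeneous of degree zero and smooth near the probability simplex. Let $z$ maximize it on the simplex, let $S$ be the support of $z$, and put $h=Wz$. By homogeneity $\partial F/\partial z_i=0$ for $i\in S$, that is,
\[
\frac1{h_i}=\sum_{j\in S}\frac{W_{ij}z_j}{h_j^2}.
\]
Choose $i\in S$ with the smallest $h_i$. The right side is then at most $h_i/h_i^2$, with equality only if $h$ is constant on $S$. So $h$ is constant on $S$, and its value there is $z^\top Wz\ge z^\top Jz=1/n$. Therefore $F(z)\le n$.
\end{proof}

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(1)] Let $\beta,p_{\max}>0$, let the rates be measurable with $0\le p_i(t)\le p_{\max}$, and let $c\ge H^*p_{\max}/\beta$. Then $T=\infty$ for every $E(0)>0$. For all $t\ge0$,
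\begin{gather}
\bigl(1-f(\beta t)\bigr)E_a\le x_i\le\bigl(1+f(\beta t)\bigr)E_a+2c,\label{xbound}\\
\frac{nE_a}{(1+f(\beta t))E_a+2c}\,\min_i\hat P_{a,i}\le\sum_iP_i\le n\max_i\hat P_{a,i}.\label{Pbound}
\end{gather}
If the rates are bounded away from zero, all SoCs tend to zero exponentially.
\item[(2)] Every $\gamma\ge H^*$ is safe, and no $\gamma<H$ is safe. On vertex-transitive graphs, paths, stars and their Cartesian products, $\gamma$ is safe if and only if $\gamma\ge H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=-\dot E\ge0$ and $y(t)=x(t)-W_tE(t)$. Substituting $x(0)=E(t)+c\one+\int_0^t\rho$ into \eqref{duh} gives
\begin{equation}\label{yeq}
y(t)=c\one-\int_0^t(W_{t-s}-W_t)\rho(s)\,ds .
\end{equation}
By diagonalization, $0\preceq W_{t-s}-W_t\preceq W_{t-s}-J$. No entry of a positive semidefinite matrix exceeds its largest diagonal entry in absolute value. Hence
\begin{equation}\label{entry}
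|(W_{t-s}-W_t)_{ij}|\le f(\beta(t-s))/n .
\end{equation}

Suppose that $y\ge0$ on $[0,t)$ for some finite $t\le T$. For $s<t$, Lemma \ref{div} gives
\begin{equation}\label{ratio}
\sum_i\frac{E_i(s)}{x_i(s)}\le\sum_i\frac{E_i(s)}{(W_sE(s))_i}\le n ,
\end{equation}
so $\sum_i\rho_i(s)\le np_{\max}$. By \eqref{yeq} and \eqref{entry},
\[
|y_i(t)-c|\le\frac{p_{\max}}{\beta}\int_0^{\beta t}f<c .
\]
Since $y(0)=c\one>0$, no entry of $y$ can have a first zero. If $T$ were finite, the same bound would give $x(T)\ge y(T)>0$, contrary to Lemma \ref{basic}. Thus $T=\infty$, and both \eqref{ratio} and $0<y_i<2c$ hold at all times.

As in \eqref{entry}, $|(W_t-J)_{ij}|\le f(\beta t)/n$. Hence $|(W_tE)_i-E_a|\le f(\beta t)E_a$, which proves \eqref{xbound}. The two sides of \eqref{Pbound} follow from \eqref{xbound} and \eqref{ratio}. Exponential decay follows because $x$ is bounded. This proves (1), and shows that every $\gamma\ge H^*$ is safe.

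Now let $\gamma<H$, and choose $k$ with $n\Lap^+_{kk}=H$. Take $E_k(0)=1$ and $E_j(0)=\theta$ for $j\ne k$. As $\theta\to0$, the vector $w$ tends to $n$ times the $k$th coordinate vector, so $D(w)\to H$. Fix $\theta\in(0,1)$ with $D(w)>\gamma$, and take $\hat P_a(0)=P_a\one$. Then $p_i\equiv p_a=p_{\max}$, and Theorem \ref{T2} gives blow-up for small $\eps$. So $\gamma$ is not safe. The last statement follows from Lemma \ref{graph}.
\end{proof}

\begin{remark}
The offset needs no additional state or communication. Its cost is that depletion is only asymptotic and that the supply can fall short of the load. If all power estimates equal $P_a>0$, then by \eqref{Pbound} the relative shortfall is at most $f(\beta t)+2c/E_a$, where $f(\beta t)\le(n-1)e^{-\beta\lambda_2t}$.
\end{remark}

\section{Some analytical cases}

Three cases are worked out from the results above. None relies on simulation.

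\subsection{Case 1. Two BESSs with an Arbitrary Gain}

Let $n=2$, $c=0$, $p_1=p_2\equiv p_a>0$ and $E_1(0)>E_2(0)$. We show that the power of the initially fuller battery blows up for every $\beta>0$.

We have $b_1(0)>0$, and $b_1+b_2=\beta(x_1-x_2)^2\ge0$ by \eqref{bmean}. Inserting $b_2\ge-b_1$ into \eqref{beq} gives $\dot b_1\ge k(t)b_1$ with $k$ continuous on $[0,T)$. So $b_1$ stays positive. The ratio $r=E_1/x_1$ satisfies $\dot r=rb_1/x_1^2$, and hence increases strictly from $1$.

Since $x_2=E_2+(1-1/r)E_1$, the equality $x_2(T)=0$ would force $E(T)=0$. Theorem \ref{T1} excludes this, so $x_1(T)=0<x_2(T)$. If $E_1(T)=0$, then $b_1\to0$ and $b_2\to\beta x_2(T)^2>0$. By \eqref{beq}, $b_1$ would be positive and increasing near $T$, a contradiction. Thus $E_1(T)>0$, and $P_1$ obeys \eqref{rate}.

\subsection{Case 2. Influence of the Communication Topology}

Table \ref{tab} lists the smallest safe constant for four topologies. For comparison, suppose that $\sum_i|\dot E_i|\le np_{\max}$ were known in advance. Then $\|\Pi\dot E\|\le p_{\max}\sqrt{n(n-1)}$, and covering the usual steady-state error bound of \cite{Kia19} would take the constant $\sqrt{n(n-1)}/\lambda_2$.

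\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Graph & Smallest safe constant $H$ & $\sqrt{n(n-1)}/\lambda_2$ for large $n$\\
\hline
Complete & $1-1/n$ & $1$\\
Star & $n-1-1/n$ & $n$\\
Ring & $(n^2-1)/12$ & $n^3/(4\pi^2)$\\
Path & $(n-1)(2n-1)/6$ & $n^3/\pi^2$\\
\hline
\end{tabular}
\caption{The constant $\gamma$ in the rule $c=\gamma p_{\max}/\beta$.}\label{tab}
\end{table}

For example, take a path of $100$ units with $p_{\max}=1/3600\ \mathrm{s}^{-1}$. Theorem \ref{T3} permits $c=0.01$ once $\beta\ge92\ \mathrm{s}^{-1}$. The spectral constant would call for about $2800\ \mathrm{s}^{-1}$.

\subsection{Case 3. A Clamped Denominator}

Replace the denominator in \eqref{alloc} by $\max\{\ell,\hat E_{a,i}\}$, as in \cite{ML,MQL}. Take the setting of Theorem \ref{T2} with $\gamma=0$, unequal initial SoCs, small $\eps$ and $0<\ell<\min_iE_i(0)/2$.

The clamped and unclamped solutions agree until some $x_i$ first equals $\ell$, which happens after $t_1$. From $t_1$ to that instant the total power exceeds the load. At that instant $(\Lap x)_i\le0$, so \eqref{bdef} and \eqref{sign} give $p_iE_i\ge\eta$. Hence
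\[
P_i\ge\bigl(D-o(1)\bigr)\frac{\eps P_a^2}{\beta\ell}.
\]
A clamp keeps the power finite, but the peak grows at least like $1/\ell$ as the clamp is lowered.

\section{Conclusions}

We have followed SoC-proportional power allocation with a linear consensus estimator to the end of discharge. Without an offset, simultaneous depletion is exceptional. For unequal SoCs under a constant load, a sufficiently slow discharge ends in an inverse square root blow-up of a power command. In that regime the critical offset is $D(w)p_a/\beta$ to leading order on every connected undirected graph.

The smallest constant that is safe for all initial SoCs, gains and bounded rates lies between $H$ and $H^*$. It equals the hitting time $H$ on vertex-transitive graphs, paths, stars and their Cartesian products. We have not determined whether it equals $H$ on every graph. The critical case $\gamma=D(w)$, converter power limits, and the nonlinear estimators of \cite{Zhang,ZhangPPC} are also not covered.

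\begin{thebibliography}{99}

\bibitem{AF} Aldous D and Fill JA (2002) \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph.

\bibitem{Kia15} Kia SS, Cort\'es J and Mart\'inez S (2015) Dynamic average consensus under limited control authority and privacy requirements. \emph{International Journal of Robust and Nonlinear Control} 25(13): 1941--1966.

\bibitem{Kia19} Kia SS, Van Scoy B, Cort\'es J, Freeman RA, Lynch KM and Mart\'inez S (2019) Tutorial on dynamic average consensus: The problem, its applications, and the algorithms. \emph{IEEE Control Systems Magazine} 39(3): 40--72.

\bibitem{LM} Leinster T and Meckes MW (2016) Maximizing diversity in biology and beyond. \emph{Entropy} 18(3): 88.

\bibitem{LY} Li P and Yau ST (1986) On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Mathematica} 156: 153--201.

\bibitem{ML} Maithripala M and Lin Z (2026) Privacy-preserving distributed control for a networked battery energy storage system. \emph{Journal of Energy Storage} 153: 120958. arXiv:2508.19345.

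\bibitem{MQL} Maithripala M, Qiu C and Lin Z (2026) Dynamic average consensus with privacy guarantees and its application to battery energy storage systems. arXiv:2603.09904.

\bibitem{Meng} Meng T, Lin Z and Shamash YA (2021) Distributed cooperative control of battery energy storage systems in DC microgrids. \emph{IEEE/CAA Journal of Automatica Sinica} 8(3): 606--616.

\bibitem{Spanos} Spanos DP, Olfati-Saber R and Murray RM (2005) Dynamic consensus on mobile networks. In: \emph{IFAC World Congress}.

\bibitem{Xing} Xing L, Mishra Y, Tian YC et al. (2019) Distributed state-of-charge balance control with event-triggered signal transmissions for multiple energy storage systems in smart grid. \emph{IEEE Transactions on Systems, Man, and Cybernetics: Systems} 49(8): 1601--1611.

\bibitem{Zhang} Zhang Y, Liu Z, Wang F and Chen Z (2026) Distributed secondary frequency control and SoC balance for droop-controlled BESSs with a unified SoC relative variation rate. arXiv:2609.19055.

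\bibitem{ZhangPPC} Zhang Y, Liu Z, Wang F and Chen Z (2026) Distributed cooperative control with prescribed performance of BESSs with a unified discharge constrain for power allocation under dynamic load. arXiv:2609.22889.

\end{thebibliography}

\end{document}
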